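# NETWORK DETECTION GAMES

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Network Disconnection Game of Baïou and Barahona, players own checkpoints on arcs, and a coalition is worth the number of disjoint $st$-cuts that it contains. That number stands in for the probability of detecting an adversary. We ask what changes if a coalition is worth the probability itself, when checkpoints act independently and the adversary takes the safest path.

First we show that if all checkpoints have the same detection probability $p>0$, then for every $p$ the nucleolus is that of the disconnection game, up to a scale factor. We determine exactly which nondecreasing functions of the number of cuts have this property on all networks with a given $st$-distance.

Then we allow two probabilities. For every fixed pair of rationals $0<p<q\le 1$, it is NP-hard to approximate the nucleolus, or the least core value, within an additive constant that depends on $p$ and $q$. This holds even for acyclic networks of bounded depth.

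## 1. Introduction

Let $G=(V,A)$ be a directed graph in which an adversary wants to go from a node $s$ to a node $t$. Some arcs belong to players, and the owner of an arc $a$ can install a checkpoint that detects the adversary with probability $p_a$. To rank the checkpoints, Baïou and Barahona [5] introduced the Network Disconnection Game, where a coalition is worth the largest number of disjoint $st$-cuts inside it. They described its core and computed its nucleolus by a combinatorial algorithm. Their reason for counting cuts is that more cuts make detection more likely, but the probabilities do not enter their cooperative game. Here we ask whether the ranking survives when a coalition is worth the probability of detection that it can guarantee. We name the resulting game the *Network Detection Game*.

Suppose first that all checkpoints have the same probability $p$. The two games look different: the disconnection game always has a non-empty core, while the detection game has an empty core as soon as every path meets two checkpoints. Nevertheless, we prove that their nucleoli are proportional. So the ranking of [5] is exact, and one does not need to know $p$ to find it. More generally, let $k\ge2$ be the value of the grand coalition in the disconnection game. A nondecreasing function $f$ of the number of cuts, with $f(0)=0<f(k)$, preserves the nucleolus up to scale on all such networks if and only if $f(j)/j\ge f(k)/k$ for some $0<j<k$.

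The closest earlier result is due to Fang, Li, Shan and Sun [9]. They showed that the game where a coalition wins if it contains an $st$-path has, up to scale, the nucleolus of the unit-capacity flow game [13]. This concerns paths rather than cuts, and the single function $f(i)=\min\{i,1\}$. Our argument also applies to flow games, and extends their theorem to every threshold below the maximum flow value. Least cores of threshold games were studied in [1] and [3]. For $p=1$ the detection game is a Path Disruption Game [4]. Aziz and Sørensen [2] computed the least core of these games and left the nucleolus open. We obtain it in polynomial time for the games without costs, with players on arcs, edges or nodes.

Next we suppose that there are two kinds of checkpoints, with fixed rational probabilities $0<p<q\le1$. However close $p$ and $q$ are, the nucleolus and the least core become NP-hard to approximate within some additive constant. Together with the first part, this settles the complexity of the nucleolus for every finite set of rational probabilities. Related hardness results are known for the nucleolus of flow games with general capacities [7], and for shortest path interdiction [14]. The latter concerns the search for a good coalition, and does not by itself make the least core hard.

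Section 2 contains definitions and two lemmas. Section 3 deals with one detection probability, and Section 4 with two. Section 5 covers nodes, undirected graphs and flow games.

## 2. Preliminaries

We put $n=|V|$ and $m=|A|$. An arc $a$ goes from $a^-$ to $a^+$, and paths are regarded as sets of arcs. We write $\chi^S$ for the incidence vector of $S$, $\mathbf 1$ for the all-ones vector, and $x(S)=\sum_{a\in S}x(a)$.

**2.1. The two games.** Each arc has a probability $p_a\in[0,1]$, and the set of players is $N=\{a\mid p_a>0\}$. We assume that there is an $st$-path, and that every $st$-path meets $N$. For $S\subseteq N$ let
$$\mathbf u(S)=1-\max_P\prod_{a\in P\cap S}(1-p_a),\qquad \mathbf v(S)=\min_P|P\cap S|,$$
where $P$ ranges over the $st$-paths. The detection game is $(N,\mathbf u)$. By the duality between shortest paths and cut packings [5, Section 2.1], $\mathbf v(S)$ is the largest number of disjoint $st$-cuts inside $S$. So $(N,\mathbf v)$ is the disconnection game; the case treated in [5] is $N=A$. We call $k=\mathbf v(N)$ the *$st$-distance*.

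**2.2. The least core and the nucleolus.** Let $(N,\mathbf w)$ be a game. An *allocation* is a vector $x\in\mathbb R^N$ with $x(N)=\mathbf w(N)$, and the *excess* of $S$ is $e_{\mathbf w}(x,S)=x(S)-\mathbf w(S)$. The *core* consists of the allocations with no negative excess. The core of $\mathbf v$ is non-empty, since it contains $\chi^{P\cap N}$ for any $st$-path with $|P\cap N|=k$.

The *least core value* $\epsilon_1$ is the optimum of
$$\max\{\epsilon \mid x(N)=\mathbf w(N),\ \ e_{\mathbf w}(x,S)\ge\epsilon\ \text{ for }\emptyset\ne S\ne N\},\tag{1}$$
and the *least core* is the set of optimal allocations. The *nucleolus* [18] is the allocation whose excesses, sorted in nondecreasing order, are lexicographically largest. As in [5], we do not impose individual rationality, so this is also known as the prenucleolus. It is unique and lies in the least core, hence in the core if the core is non-empty. It is invariant under the symmetries of the game, and it commutes with positive scaling.

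For $d\ne0$ with $d(N)=0$, define
$$\mu_{\mathbf w}(x,d)=\min\{e_{\mathbf w}(x,S)\mid d(S)\neq0\}.$$
The next lemma is the usual perturbation argument, cf. [15].

**Lemma 1.** *Let $x$ be the nucleolus of $\mathbf w$, let $y\neq x$ be an allocation, and let $d=y-x$. Then $\mu_{\mathbf w}(x,d)>\mu_{\mathbf w}(y,d)$.*

*Proof.* Suppose that $d(S)>0$ for every coalition $S$ attaining $\mu_{\mathbf w}(x,d)$. A small step from $x$ in direction $d$ keeps the excesses with $d(S)=0$, and makes all the others larger than $\mu_{\mathbf w}(x,d)$. This is a lexicographic improvement, which is impossible. So some $S$ attaining the minimum has $d(S)<0$, and $\mu_{\mathbf w}(y,d)\le e_{\mathbf w}(y,S)<\mu_{\mathbf w}(x,d)$. ∎

**2.3. Splitting a length function.** For $z\in\mathbb Z_+^N$, let $\ell(z)$ be the length of a shortest $st$-path with arc lengths $z$, where arcs outside $N$ have length zero. Then $\ell(\chi^S)=\mathbf v(S)$ and $\ell(z+z')\ge\ell(z)+\ell(z')$. We need an integer decomposition property in the spirit of Baum and Trotter [6].

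**Lemma 2.** *Let $r,j$ be positive integers, and let $z\in\mathbb Z_+^N$ satisfy $z\le r\mathbf 1$ and $\ell(z)\ge rj$. Then $z=\chi^{S_1}+\dots+\chi^{S_r}$ for some coalitions with $\mathbf v(S_i)\ge j$.*

*Proof.* For a node $b$, let $\pi(b)$ be the minimum of $rj$ and the distance from $s$ to $b$. Then $\pi(s)=0$, $\pi(t)=rj$, and $\pi(a^+)\le\pi(a^-)+z(a)$ for every arc. Let $I_a$ be the set of integers $h$ with $\pi(a^-)\le h<\pi(a^-)+z(a)$. Put $a$ in $S_i$ if $I_a$ has a member congruent to $i$ modulo $r$. The members of $I_a$ are distinct modulo $r$, so $a$ lies in exactly $z(a)$ of the sets.

The intervals $I_a$ along any $st$-path cover $\{0,\dots,rj-1\}$. This set has $j$ members congruent to $i$, and no interval contains two of them. So the path has at least $j$ arcs in $S_i$. ∎

## 3. One detection probability

Let $f:\{0,\dots,k\}\to\mathbb R$ be nondecreasing, with $f(0)=0<f(k)$. We denote by $f\mathbf v$ the game $S\mapsto f(\mathbf v(S))$. If $p_a=p$ for all $a\in N$, then $\mathbf u=f\mathbf v$ with $f(i)=1-(1-p)^i$. The relevant condition on $f$ is
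$$\frac{f(j)}{j}\ge\frac{f(k)}{k}\quad\text{for some integer } j \text{ with } 0<j<k.\tag{2}$$
If $k\ge2$, it holds for every concave $f$.

**3.1. The least core.** Assume (2), and scale $f$ so that $f(k)=k$. Choose $j$ that maximizes $f(j)-j$ over $0<j<k$, and let $\gamma=f(j)-j\ge0$. Then $f(i)\le i+\gamma$ for all $0\le i\le k$. Using also that $f$ is nondecreasing, we get
$$e_{f\mathbf v}(x,S)\ge e_{\mathbf v}(x,S)-\gamma\quad\text{for all }S,\tag{3}$$
$$e_{f\mathbf v}(x,S)\le x(S)-j-\gamma\quad\text{if }\mathbf v(S)\ge j.\tag{4}$$
The following lemma lets us express every excess through the coalitions in (4).

**Lemma 3.** *Let $z\in\mathbb Z_+^N$, and let $h\ge0$ be an integer with $\ell(z)\ge hj$. There are coalitions $S_1,\dots,S_r$, $r\ge 1$, with $\mathbf v(S_i)\ge j$, such that every $x$ with $x(N)=k$ satisfies*
$$x\cdot z-hj=\sum_{i=1}^r\big(x(S_i)-j\big).$$

*Proof.* Take a positive integer $c$ with $z\le c\mathbf 1$. Set $z'=z+cj\mathbf 1$ and $r=h+ck$. Then $\ell(z')\ge hj+cjk=rj$. Since $j<k$, the entries of $z'$ are at most $c(j+1)\le r$. Apply Lemma 2 to $z'$. This gives $\sum_i x(S_i)=x\cdot z+cjk$, and it remains to subtract $rj$. ∎

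**Theorem 4.** *If (2) holds, the least core of $f\mathbf v$ is the core of $\mathbf v$ multiplied by $f(k)/k$. The least core value is $\min_{0<i<k}\big(i f(k)/k-f(i)\big)$.*

*Proof.* We keep the scaling $f(k)=k$. By (3), each vector in the core of $\mathbf v$ has all excesses at least $-\gamma$ in $f\mathbf v$.

Conversely, let $x$ be feasible in (1) for $f\mathbf v$ with $\epsilon=-\gamma$. By (4), and since $x(N)>j$, we have $x(S)\ge j$ whenever $\mathbf v(S)\ge j$. For any coalition $T$, Lemma 3 with $z=j\chi^T$ and $h=\mathbf v(T)$ gives $j\,e_{\mathbf v}(x,T)\ge0$. So $x$ is in the core of $\mathbf v$.

Finally, Lemma 3 with $z=0$ and $h=0$ gives a coalition $S$ with $\mathbf v(S)\ge j$ and $x(S)=j$. It is neither $\emptyset$ nor $N$, and its excess is at most $-\gamma$ by (4). Hence $\epsilon_1=-\gamma$. ∎

**3.2. The nucleolus.** Games with the same least core can have different nucleoli, so a finer comparison is needed.

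**Lemma 5.** *Assume (2) and $f(k)=k$. Let $x\ne y$ be in the core of $\mathbf v$, and let $d=\pm(y-x)$. Then $\mu_{f\mathbf v}(x,d)=\mu_{\mathbf v}(x,d)-\gamma$.*

*Proof.* The inequality $\ge$ follows from (3).

Lemma 2, applied to $z=\mathbf 1$, partitions $N$ into $k$ coalitions of value at least one. Every core vector pays exactly one to each of them. Let $C$ be one of these coalitions.

Let $T$ attain $\mu_{\mathbf v}(x,d)$, and choose integers $b,h\ge0$ with $\mathbf v(T)+b=hj$. Apply Lemma 3 to $z=\chi^T+b\chi^C$. For every $x'$ in the core of $\mathbf v$ we obtain
$$e_{\mathbf v}(x',T)=\sum_{i=1}^r\big(x'(S_i)-j\big),\tag{5}$$
and all terms of the sum are nonnegative. Subtracting (5) for $x$ from (5) for $y$ shows that $\sum_i d(S_i)=d(T)\neq0$. So $d(S_i)\ne0$ for some $i$. By (4) and (5),
$$\mu_{f\mathbf v}(x,d)\le x(S_i)-j-\gamma\le e_{\mathbf v}(x,T)-\gamma.\qquad∎$$

**Theorem 6.** *Let $k\ge2$, and let $f$ be nondecreasing with $f(0)=0<f(k)$. Then (2) holds if and only if, in every network with $st$-distance $k$, the nucleolus of $f\mathbf v$ is $f(k)/k$ times the nucleolus of $\mathbf v$.*

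*Proof.* Scale so that $f(k)=k$. Assume (2), and let $x$ and $y$ be the nucleoli of $\mathbf v$ and $f\mathbf v$. Both are in the core of $\mathbf v$, by Theorem 4. If $d=y-x\neq0$, Lemma 1 gives
$$\mu_{\mathbf v}(x,d)>\mu_{\mathbf v}(y,d)\quad\text{and}\quad\mu_{f\mathbf v}(y,d)>\mu_{f\mathbf v}(x,d).$$
This contradicts Lemma 5, applied at $x$ and at $y$.

Now suppose that $f(i)<i$ for all $0<i<k$. Choose $r\ge2$ with $1/r<i-f(i)$ for all these $i$. Take a path with $k$ arcs, replace its first arc by $r$ parallel arcs, and let $N=A$. Every core vector of $\mathbf v$ pays one to the parallel class and one to each other arc. By symmetry, the nucleolus $x$ of $\mathbf v$ pays $1/r$ to each parallel arc.

Consider $\emptyset\ne S\ne N$. Either $0<\mathbf v(S)<k$, and then $e_{f\mathbf v}(x,S)>1/r$, or $S$ is a proper subset of the parallel class, and then $e_{f\mathbf v}(x,S)=|S|/r$. Moving a small amount from the last arc to all the parallel arcs raises the minimum excess. So $x$ is not even in the least core of $f\mathbf v$. ∎

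**Corollary 7.** *If $p_a=p$ for all $a\in N$, the nucleolus of the Network Detection Game is $\big(1-(1-p)^k\big)/k$ times the nucleolus of the Network Disconnection Game.*

*Proof.* For $k\ge2$ use Theorem 6. For $k=1$ we have $\mathbf u=p\,\mathbf v$. ∎

**3.3. Computation.** When $N=A$ and (2) holds, the algorithm of [5] therefore gives the nucleolus of $f\mathbf v$ in $O(m^3n\log(n^2/m))$ time. For the remaining cases we combine two known results.

- The nucleolus of a rational game $\mathbf w$ can be computed in polynomial time if, given rational $x$ and $d$, a coalition attaining $\mu_{\mathbf w}(x,d)$ can be found in polynomial time. This follows from [17, Theorem 1]; see also [8], [16]. Indeed, letting $d$ run through a basis of $L^\perp$ minimizes the excess over $\chi^S\notin L$, for any subspace $L$ containing $\mathbf 1$. This separates (1) and each later program in the standard sequence for the nucleolus.
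- Let $\mathcal L$ be a lattice family, described by implications between elements and by forced and forbidden elements. Let $\mathcal D\subseteq\mathcal L$ be given by a membership test. Suppose that for $X,Y\in\mathcal L$, if three of $X$, $Y$, $X\cap Y$, $X\cup Y$ are outside $\mathcal D$, then so is the fourth. Then a submodular function can be minimized over $\mathcal D$ in polynomial time [11, Section 10.4], [10].

**Theorem 8.** *Given the network and the values of a rational nondecreasing $f$ with $f(0)=0$, the nucleolus of $f\mathbf v$ can be computed in polynomial time.*

*Proof.* Since $f$ is nondecreasing, $\mu_{f\mathbf v}(x,d)$ is the minimum of $x(S)-f(i)$ over $0\le i\le k$ and all $S$ with $\mathbf v(S)\ge i$ and $d(S)\neq0$. Fix $i$, and consider the maps $\pi:V\cup N\to\{0,\dots,k+1\}$ with $\pi(s)=0$, $\pi(t)\ge i$, and
$$\pi(a^+)\le\pi(a^-)\quad\text{for }a\in A\setminus N,$$
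$$\pi(a^-)\le\pi(a)\le\pi(a^-)+1,\quad \pi(a^+)\le\pi(a)\quad\text{for }a\in N.$$
Let $S(\pi)=\{a\in N\mid \pi(a)=\pi(a^-)+1\}$. Along a path, $\pi$ grows only on arcs of $S(\pi)$, and by at most one on each. So $\mathbf v(S(\pi))\ge i$. Conversely, every $S$ with $\mathbf v(S)\ge i$ arises in this way. Take on $V$ the distances from $s$ with lengths $\chi^S$, truncated at $k$, and put $\pi(a)=\pi(a^-)+\chi^S(a)$.

The sets $\{(b,h)\mid b\in V\cup N,\ 1\le h\le\pi(b)\}$ form a lattice family of the required kind. Both $x(S(\pi))$ and $d(S(\pi))$ are linear in $\pi$, so they are modular on this family. Hence the members with $d(S(\pi))\ne0$ form a family $\mathcal D$ as above, and we can minimize $x(S(\pi))$ over it. ∎

## 4. Two detection probabilities

Fix rationals $0<p<q\le1$. In this section $N=A$, excesses refer to $\mathbf u$, and $f(i)=1-(1-p)^i$. A *constant* is a number that depends only on $p$ and $q$.

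We reduce from Set Splitting. An instance is a list of three-element subsets of a set $Y$. A colouring $c:Y\to\{0,1\}$ *splits* a triple if it is not constant on it. By [12], there is an absolute constant $\rho>0$ for which it is NP-hard to distinguish the following two cases.

- *Yes-instances*: some colouring splits all triples.
- *No-instances*: every colouring leaves at least a fraction $\rho$ of the triples unsplit.

We assume that each element lies in a triple, and we list every triple in its three cyclic orders.

**4.1. The constants.** Let $M$ be the least positive integer with
$$(1-q)^{M-1}\le(1-p)^M,\tag{6}$$
where $0^0=1$. It exists because $p<q$, and $M\ge2$. For integers $b\ge0$ and $0\le\Delta\le M$ we have
$$(1-q)^b\le(1-p)^\Delta\ \Longrightarrow\ b\ge\min\{\Delta,M-1\}.\tag{7}$$
Otherwise $\min\{\Delta,M-1\}$ would be a smaller positive integer satisfying (6).

For $k\ge2$, consider $g(i)=i f(k)/k-f(i)$ on $\{0,\dots,k\}$. It is strictly convex and vanishes at both ends. Let $\epsilon_0<0$ be its minimum, and $j$ its largest minimizer. Since $g(i+1)-g(i)=f(k)/k-p(1-p)^i$, the number $j$ is the least $i$ with $p(1-p)^i<f(k)/k$. Thus $j=\Theta(\log k)$, and we can fix a constant $k$ with $j\ge6M$ and $k\ge3j$. With $B=\lfloor j/6\rfloor$ we have
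$$B\ge M,\qquad 6B\le j<12B,\qquad k-12B\ge j.$$

**4.2. The network.** A *link of length* $L$ is a directed path with $LB$ new arcs. We first build the *skeleton*, all of whose arcs have probability $p$. Paths are given new inner nodes.

- The *stem* is a path with $k-12B$ arcs from $s$ to a node $o$.
- Two consecutive links of length 6, the *control links*, lead from $o$ to $t$.
- For each $y\in Y$, a link of length 4 starts at $o$. We denote by $y^1,y^2,y^4$ its nodes after $B$, $2B$ and $4B$ arcs.
- For each listed triple $\tau=(y_1,y_2,y_3)$ there is a node $o_\tau$, and four chains of consecutive links, as in the table.

| from | to | lengths of the links |
|---|---|---|
| $y_1^1$ | $o_\tau$ | 2, 4 |
| $y_2^2$ | $o_\tau$ | 1, 4 |
| $y_3^4$ | $o_\tau$ | 1, 2 |
| $o_\tau$ | $t$ | 1, 1, 1, 1, 1 |

A *route* is an $st$-path of the skeleton. Every route has exactly $k$ arcs, and every link is contained in a route.

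A *window* is a set $W$ of $M$ consecutive arcs of a link. For each window we add a *bypass* $W'$. This is a new path with the same ends as $W$, made of $M-1$ arcs of probability $q$. The resulting network is acyclic and has linear size, and all its paths have at most $k$ arcs.

Call $S$ *regular* if, for every window $W$, it contains all of $W\cup W'$ or none of it. By (6), against a regular coalition the adversary loses nothing by replacing each bypass by its window. So some route is a safest path. In particular $\mathbf u(A)=f(k)$.

For a route $P$, let $x^P=(f(k)/k)\chi^P$. This is an allocation. Since $\mathbf u(S)\le f(|S\cap P|)$,
$$e(x^P,S)\ge g(|S\cap P|)\ge\epsilon_0\quad\text{for all }S.\tag{8}$$
Hence $\epsilon_1\ge\epsilon_0$.

**4.3. The least core value.** Let $T_0$ consist of the first $j$ arcs of the stem, and define the constant $\omega=(1-2j/k)\big/\binom{k-12B}{j}>0$.

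**Lemma 9.** *For a yes-instance, $\epsilon_1=\epsilon_0$. Moreover, if $\delta\ge0$ and an allocation $x$ has all excesses at least $\epsilon_0-\delta$, then $e(x,T_0)\le\epsilon_0+\delta/\omega$.*

*Proof.* Let $c$ split all triples. Select the first control link, and the link of each $y$ with $c(y)=1$. In the three chains entering $o_\tau$, select the links of length 1 if $c(y_1)=1$, those of length 2 if $c(y_2)=1$, and those of length 4 if $c(y_3)=1$. Then every skeleton path from $o$ to $o_\tau$ has $h_\tau B$ selected arcs, where
$$h_\tau=c(y_1)+2c(y_2)+4c(y_3)\in\{1,\dots,6\}.$$
Select also $6-h_\tau$ of the five links from $o_\tau$ to $t$.

Let $R_1$ consist of the selected links with their bypasses, and $R_2$ of the other links with their bypasses. Every route has exactly $6B$ arcs in $R_1$ and $6B$ arcs in $R_2$. Draw a coalition $S$ as follows.

- For $i=1,2$, with probability $j/k$ take $R_i$ together with a uniformly random set of $j-6B$ stem arcs.
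- With probability $1-2j/k$ take a uniformly random set of $j$ stem arcs.

Each outcome is regular and has $j$ arcs on every route, so $\mathbf u(S)=f(j)$ and $\emptyset\ne S\ne A$. An arc outside the stem is in $S$ with probability $j/k$. The expected number of stem arcs in $S$ is $j-12Bj/k=(k-12B)j/k$, so the same is true for stem arcs.

Therefore $\mathbb E\,e(x,S)=jf(k)/k-f(j)=\epsilon_0$ for every allocation $x$. This gives $\epsilon_1\le\epsilon_0$. The second statement follows because $S=T_0$ with probability $\omega$. ∎

For no-instances we show that the bypasses force the coalitions of an optimal dual solution to take links whole, except with a probability proportional to $\epsilon_1-\epsilon_0$.

**Lemma 10.** *There is a constant $\eta_0>0$ such that $\epsilon_1\ge\epsilon_0+\eta_0$ for every no-instance.*

*Proof.* Let $\eta=\epsilon_1-\epsilon_0\ge0$. An optimal solution of the dual of (1) is a random coalition $S$ that contains every arc with the same probability $\theta$, and satisfies $\theta f(k)-\mathbb E\,\mathbf u(S)=\epsilon_1$. Thus $\mathbb E\,e(x^P,S)=\epsilon_0+\eta$ for every route $P$.

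*Routes.* Call $P$ *tight* if $e(x^P,S)=\epsilon_0$. In that case equality holds throughout (8), so
$$\mathbf u(S)=f(|S\cap P|)\quad\text{and}\quad 1\le|S\cap P|\le j.\tag{9}$$
Since paths have at most $k$ arcs, $e(x^P,S)$ belongs to a finite set that depends only on $p$ and $q$. So there is a constant $\sigma>0$ with $e(x^P,S)\ge\epsilon_0+\sigma$ whenever $P$ is not tight. By (8) and Markov's inequality,
$$\Pr[P\text{ is not tight}]\le\eta/\sigma.\tag{10}$$
From (9) and (10) we also obtain
$$k\theta=\mathbb E\,|S\cap P|\ge1-\eta/\sigma.\tag{11}$$

*Windows.* Call a window $W$ *broken* if $0<|S\cap W|<M$. Fix a route $P\supseteq W$, and let
$$D=M\,|S\cap W'|-(M-1)\,|S\cap W|.$$
Then $\mathbb E\,D=0$, and always $D\ge-M^2$. If $P$ is tight, it is a safest path by (9), so replacing $W$ by $W'$ cannot help the adversary. Since $p<1$, this means that
$$(1-q)^{|S\cap W'|}\le(1-p)^{|S\cap W|}.$$
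By (7) we then have $D\ge0$, and $D\ge1$ if $W$ is broken. It follows that
$$\Pr[P\text{ is tight and }W\text{ is broken}]\le M^2\Pr[P\text{ is not tight}],$$
and so
$$\Pr[W\text{ is broken}]\le(M^2+1)\,\eta/\sigma.\tag{12}$$

*Triples.* For a triple $\tau$, consider the route through the control links and the three routes through $o_\tau$. Call $\tau$ *good* if these four routes are tight, and no link sharing an arc with them has a broken window. These links have total length $12+12+19=43$, so they have at most $43B$ windows. By (10) and (12),
$$\Pr[\tau\text{ is not good}]\le K\eta,\qquad K=\big(4+43B(M^2+1)\big)/\sigma .$$

Define a colouring $c$ by setting $c(y)=1$ exactly when the first arc of the link of $y$ is in $S$. Let $a_0$ be the first arc of the first control link. We claim that if $a_0\in S$ and $\tau$ is good, then $c$ splits $\tau$.

Each of the links above is contained in $S$ or disjoint from it, because any two consecutive arcs of a link lie in a common window. By (9), and since $f$ is strictly increasing, the four routes have the same number of arcs in $S$. This number is at most $j<12B$. The routes share the stem, so they also have the same number of arcs of $S$ after $o$. On the control links that number is a positive multiple of $6B$, hence it equals $6B$.

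Suppose that $S$ contains $b$ of the five links from $o_\tau$ to $t$. Then each of the three skeleton paths from $o$ to $o_\tau$ has $(6-b)B$ arcs in $S$. Each of these paths consists of three pieces with $B$, $2B$ and $4B$ arcs, and each piece is contained in $S$ or disjoint from it. So the binary digits of $6-b$ determine which pieces are in $S$. Looking at the first piece of each path, we find
$$c(y_1)+2c(y_2)+4c(y_3)=6-b\in\{1,\dots,6\}.$$
This proves the claim.

In a no-instance it follows that, whenever $a_0\in S$, at least a fraction $\rho$ of the triples are not good. Taking expectations gives $\rho\theta\le K\eta$. Together with (11), this yields
$$\eta\ge\eta_0:=\big(kK/\rho+1/\sigma\big)^{-1}.\qquad∎$$

We can now state the main result of this section.

**Theorem 11.** *For all rationals $0<p<q\le1$ there are constants $k$ and $\delta>0$ such that each of the following tasks is NP-hard for the Network Detection Game. This holds even if the network is acyclic, its paths have at most $k$ arcs, and every arc has probability $p$ or $q$.*

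1. *Approximate the least core value $\epsilon_1$ within $\delta$.*
2. *Find an allocation that is feasible in (1) with $\epsilon=\epsilon_1-\delta$.*
3. *Approximate every component of the nucleolus within $\delta$.*

*Proof.* Take a positive rational $\delta\le\eta_0\omega/(3j)$. The first task distinguishes yes-instances from no-instances by Lemmas 9 and 10.

A solution $x$ of the second task has $e(x,T_0)\le\epsilon_0+\eta_0/3$ for a yes-instance, by Lemma 9. For a no-instance it has $e(x,T_0)\ge\epsilon_1-\delta\ge\epsilon_0+2\eta_0/3$.

At the nucleolus, the excess of $T_0$ is at most $\epsilon_0$ for a yes-instance, and at least $\epsilon_0+\eta_0$ for a no-instance. A solution of the third task determines this excess within $j\delta\le\eta_0/3$. ∎

Theorems 8 and 11 give a complete classification.

**Corollary 12.** *Let $\Pi\subset[0,1]$ be a finite set of rationals. Computing the nucleolus of Network Detection Games with all probabilities in $\Pi$ takes polynomial time if $\Pi$ has at most one positive member, and is NP-hard otherwise.*

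## 5. Extensions

Section 3 allows arcs without players, so it covers games on nodes and on undirected graphs. If the players are the nodes other than $s$ and $t$, we split each of them into an entry and an exit, joined by an arc that carries its probability. The original arcs get probability zero, and undirected edges are taken in both directions. If the players are undirected edges, we replace each edge $\{b,b'\}$ by an arc $a$ between two new nodes, carrying its probability. We then add arcs of probability zero from $b$ and $b'$ to $a^-$, and from $a^+$ to $b$ and $b'$. Neither construction changes $\mathbf u$ or $\mathbf v$.

Taking $p=1$, we see that the nucleolus of each Path Disruption Game without costs in [2] is $1/k$ times that of the corresponding disconnection game, and can be computed in polynomial time. This vector is nonnegative. So if no single player separates $s$ from $t$, it is also the nucleolus under the individual rationality requirement of [2].

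Theorem 4 and the sufficiency of (2) in Theorem 6 use only three facts: $\ell$ is superadditive, the core of $\mathbf v$ is non-empty, and Lemma 2 holds. These remain true if $N=A$ and $\ell(z)$ is the maximum $st$-flow value with capacities $z$. The core is non-empty by [13]. By [6], an integral flow of value $rj$ with at most $r$ units per arc is a sum of $r$ zero-one flows of value $j$. Adding arcs to their supports, until each arc $a$ is used $z(a)$ times, gives Lemma 2. Consequently, consider a unit-capacity network with maximum flow value $k$, and the game in which a coalition wins if it can send $j$ units [3]. For every integer $0<j<k$, its nucleolus is $1/k$ times the nucleolus of the flow game. The case $j=1$ is the theorem of [9].

Some property like Lemma 2 is needed. Let the players be the cells of a $3\times3$ array. Let $\mathbf v(S)$ be the largest number of disjoint sets inside $S$, chosen among the three rows and the first column. The uniform allocation is in the core, and its coalitions of zero excess are the unions of rows and the first column. It is not the nucleolus, since a small transfer to the first column within each row improves it. On the other hand, the function with $f(0)=f(1)=0$ and $f(2)=f(3)=1$ satisfies (2). In $f\mathbf v$ a coalition wins exactly when it contains two rows, so by symmetry its nucleolus is uniform.

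## References

[1] H. Aziz, F. Brandt, and P. Harrenstein, Monotone cooperative games and their threshold versions, in Proceedings of AAMAS, 2010, pp. 1107–1114.

[2] H. Aziz and T. B. Sørensen, Path coalitional games, arXiv:1103.3310, 2011.

[3] Y. Bachrach, The least-core of threshold network flow games, in Mathematical Foundations of Computer Science, Springer, 2011, pp. 36–47.

[4] Y. Bachrach and E. Porat, Path disruption games, in Proceedings of AAMAS, 2010, pp. 1123–1130.

[5] M. Baïou and F. Barahona, Network disconnection games, IBM Research Report RC25638, 2016.

[6] S. Baum and L. E. Trotter, Jr., Integer rounding and polyhedral decomposition for totally unimodular systems, in Optimization and Operations Research, Springer, 1978, pp. 15–23.

[7] X. Deng, Q. Fang, and X. Sun, Finding nucleolus of flow game, Journal of Combinatorial Optimization, 18 (2009), pp. 64–86.

[8] D. Ebert and A. Ellerbrock, Nucleolus computation by non-zero-constrained optimization, preprint, 2026.

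[9] Q. Fang, B. Li, X. Shan, and X. Sun, The least-core and nucleolus of path cooperative games, arXiv:1503.04575, 2015.

[10] M. X. Goemans and V. S. Ramakrishnan, Minimizing submodular functions over families of sets, Combinatorica, 15 (1995), pp. 499–513.

[11] M. Grötschel, L. Lovász, and A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, 1988.

[12] V. Guruswami, Inapproximability results for set splitting and satisfiability problems with no mixed clauses, Algorithmica, 38 (2004), pp. 451–469.

[13] E. Kalai and E. Zemel, Totally balanced games and games of flow, Mathematics of Operations Research, 7 (1982), pp. 476–478.

[14] L. Khachiyan, E. Boros, K. Borys, K. Elbassioni, V. Gurvich, G. Rudolf, and J. Zhao, On short paths interdiction problems: total and node-wise limited interdiction, Theory of Computing Systems, 43 (2008), pp. 204–233.

[15] E. Kohlberg, On the nucleolus of a characteristic function game, SIAM Journal on Applied Mathematics, 20 (1971), pp. 62–66.

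[16] J. Könemann and J. Toth, A general framework for computing the nucleolus via dynamic programming, arXiv:2005.10853, 2020.

[17] T. Lu, H. Xiao, and Q. Fang, Flow games with public arcs: the least core and the nucleolus, arXiv:2606.23288, 2026.

[18] D. Schmeidler, The nucleolus of a characteristic function game, SIAM Journal on Applied Mathematics, 17 (1969), pp. 1163–1170.
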